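# Metric Learning in Matrix Multiplication Time and Distance Geometry in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a metric or a kernel from similar and dissimilar pairs is a semidefinite optimization problem. The known solvers either cost much more than inverting the kernel matrix, or lack a running time bound that is insensitive to the scale of the data. We show that both difficulties disappear when the dissimilarity constraints may be missed by a relative error $\varepsilon$. First, LogDet metric learning on $n$ points, with any input kernel and any number of pairwise constraints, can be solved in the current matrix multiplication time $n^{9/4+o(1)}$. Second, a kernel matrix satisfying $m$ upper and lower bounds on distances can be found in time nearly linear in $n+m$. In particular, a Euclidean embedding of an $n$-point metric with distortion within $1+\varepsilon$ of optimal can be found in time $\widetilde O(n^2)$. All bounds are polynomial in $1/\varepsilon$ and polylogarithmic in the condition number or aspect ratio.

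## 1 Introduction

Nearest neighbor classifiers, clustering algorithms and kernel machines all depend on a distance, and it often pays to learn this distance from examples. In a standard formulation, some pairs of objects are required to be close and others to be far apart. Jain, Kulis, Davis and Dhillon [JKDD09] choose, among the Mahalanobis distances meeting these requirements, the one nearest to the Euclidean distance in LogDet divergence. They show that it can be computed from the $n\times n$ kernel matrix alone, and that it extends to new points.

Their main concern is scalability, and this leaves a basic question: how much does it cost to learn the metric? Their algorithm makes Bregman projections at a cost of $O(n^2)$ each. One pass over $m$ constraints therefore takes $O(mn^2)$ time, and no bound on the number of passes is given. By comparison, kernel least squares needs one matrix inversion.

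In this paper we bring the cost of metric learning down to that of least squares. With any fixed relative tolerance, we solve the LogDet problem in the current matrix multiplication time, even when all pairs are constrained. A smaller exponent would give a faster algorithm for dense linear systems.

We then consider the constraints on their own, with no input kernel. Finding points in Euclidean space subject to upper and lower bounds on their distances is the basic semidefinite program (SDP) of distance geometry. We solve it in nearly linear time. This gives nearly linear time algorithms for minimum-distortion Euclidean embedding and for maximum variance unfolding.

Both results come from one algorithm, which only ever adds positive semidefinite matrices to its iterate. A single potential function shows that dissimilarity constraints cost only polylogarithmically many steps, however badly they are scaled. Similarity constraints are harder. For a general kernel we control them by a randomized reweighting whose updates can be batched. Without an input kernel we change coordinates so that they can be controlled by truncation.

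## 2 Related Work

**Metric learning and general solvers.** Semidefinite formulations of metric learning go back to [XNJR02], and the LogDet formulation to [DKJSD07]. For $m\ge n$ pairwise constraints, a standard interior point method takes about $\sqrt m$ Newton steps of cost $m^\omega$, where $\omega\le 9/4$ is the matrix multiplication exponent [Ope26]. The bounds for this method and for the recent general solvers [JKLPS20, HJSTZ22, SZ26] are at least $n^{11/4}$ when $m\approx n$, and at least $n^{9/2}$ when $m\approx n^2$. Unlike ours, these methods depend only polylogarithmically on $1/\varepsilon$.

**Positive SDPs.** First order methods usually depend polynomially on a scale parameter called the width. This dependence has been removed for packing SDPs [JY11, ALO16]. Similarity constraints, however, lead to covering SDPs. A width-independent algorithm for these was announced in [JLLPT20], but its authors later reported an error and posed the problem as open. The solvers of [JLMSST23] handle a special case, with polynomial dependence on an optimal condition number. We obtain polylogarithmically many iterations for distance geometry. For general factorized covering SDPs we bound the running time, and make no claim of polylogarithmic depth.

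**Euclidean embeddings.** Linial, London and Rabinovich [LLR95] showed that optimal Euclidean distortion is an SDP. The algorithm of [AHK05] for it is cubic in $n$ and polynomial in a ratio of distances. Ovsiankin [Ovs26] studies the problem with upper and lower bounds, and gives it as a motivation for width-independent covering solvers. We know of no earlier nearly linear time algorithm for either problem.

**Techniques.** Our outer loop follows Young's method for mixed packing and covering linear programs [You01]. Raising the weights of overloaded constraints is the width reduction of [CKMST11]; see also [EV19]. Batched inverse maintenance, and the exponent it yields, come from [CLS19], and it was combined with width reduction in [AKPS19]. Writing a matrix formula as a block of one inverse follows [vdB21]. Discarding long vectors appears in the Max-Cut algorithm of [AK07]. The coordinates in Section 5 are a dual form of the preconditioners for transshipment [She17, RGHZL22]. Our contributions are the potential argument of Section 3, the random thresholds of Section 4, and the use of these coordinates to solve the SDP.

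## 3 Metric and Kernel Learning via a Monotone Potential

We first state the two problems and our main theorems. We then put both problems in a common form and analyze an algorithm for it.

### 3.1 Problems and Main Results

Let $K_0$ be the input kernel matrix of $n$ points. Let $\mathcal S$ and $\mathcal D$ be sets of similar and dissimilar pairs, and put $m=|\mathcal S|+|\mathcal D|$. Write $d_W(x,y)=(x-y)^TW(x-y)$. The LogDet problem is

$$
\begin{aligned}
\min_{W\succ0}\quad& D_{\ell d}(W,I)=\operatorname{tr}W-\log\det W-d\\
\text{s.t.}\quad& d_W(x_i,x_j)\le u_{ij}\quad (i,j)\in\mathcal S,\\
& d_W(x_i,x_j)\ge \ell_{ij}\quad (i,j)\in\mathcal D .
\end{aligned}\tag{3.1}
$$

The optimum $W^*$ differs from the identity only on the span of the data [JKDD09]. We may therefore take $x_1,\dots,x_n$ to be the columns of any $X\in\mathbb R^{d\times n}$ with $X^TX=K_0$ and $d=\operatorname{rank}K_0\le n$. The learned kernel matrix is $X^TWX$, and it extends to new points as in [JKDD09].

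We count exact real operations, including square roots, exponentials, logarithms and random samples, at unit cost. A scale bound $\kappa\ge\max(n,1/\varepsilon)$ is given, and $\widetilde O$ hides factors polynomial in $\log\kappa$ and $1/\varepsilon$. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$.

Let $\omega(x)$ be the exponent of multiplying an $n\times n^x$ matrix by an $n^x\times n$ matrix. This is a convex function of $x$. Put $\omega=\omega(1)$, $\alpha=\sup\{x:\omega(x)=2\}$, and

$$\bar\omega=\max\{\omega,\ 5/2-\alpha/2,\ 13/6\}.$$

This is the exponent of [CLS19] for linear programming. The bounds $\omega\le9/4$ and $\alpha\ge1/2$ (see [Ope26] and [SZ26, Section 1.1]) give $\bar\omega\le9/4$. Our proofs do not depend on these values. Inverses, determinants and full-rank factorizations $M=GG^T$ of positive semidefinite matrices all cost $n^{\omega+o(1)}$, by block elimination and [IMH82].

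**Theorem 3.1.** *Suppose that the thresholds and the squared distances of the constrained pairs lie in $[1/\kappa,\kappa]$, and that (3.1) has a feasible point with spectrum in $[1/\kappa,\kappa]$. In time $\widetilde O(n^{\bar\omega+o(1)})$ one can find, with high probability, a matrix $W\succ0$ such that*

$$d_W(x_i,x_j)\le u_{ij}\ \text{ on }\mathcal S,\qquad d_W(x_i,x_j)\ge(1-\varepsilon)\ell_{ij}\ \text{ on }\mathcal D,$$

$$D_{\ell d}(W,I)\le D_{\ell d}(W^*,I)+\varepsilon d .$$

The second problem asks for any kernel matrix that satisfies the constraints. Equivalently, it asks for vectors, in any dimension, with

$$\|v_i-v_j\|^2\le u_{ij}\ \text{ on }\mathcal S,\qquad \|v_i-v_j\|^2\ge \ell_{ij}\ \text{ on }\mathcal D.\tag{3.2}$$

**Theorem 3.2.** *Suppose that the thresholds lie in $[1/\kappa,\kappa]$ and that (3.2) is feasible. In time $\widetilde O(n+m)$ one can find, with high probability, vectors of dimension $O(\varepsilon^{-2}\log n)$ that satisfy (3.2) with $(1-\varepsilon)\ell_{ij}$ in place of $\ell_{ij}$.*

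### 3.2 A Common Formulation

Write $\langle A,W\rangle=\operatorname{tr}(AW)$. Consider the problem of finding a $d\times d$ matrix $W\succeq0$ with

$$\langle A_i,W\rangle\le1\ \text{ for all }i,\qquad f_j(W)\ge1\ \text{ for all }j.\tag{3.3}$$

Here $A_i\succeq0$. Each $f_j$ is either a linear function $\langle H_jH_j^T,W\rangle$ or a positive multiple of $(\det W)^{1/d}$. We assume that there is a solution $W^*$. An *$\varepsilon$-solution* satisfies (3.3) with right-hand sides $1+O(\varepsilon)$ and $1-O(\varepsilon)$, respectively.

We call matrices $B_k\succeq0$ *guards of quality $\Lambda\ge1$* if $\langle B_k,W^*\rangle\le1$ for all $k$, and

$$\max_i\langle A_i,V\rangle\le\Lambda\max_k\langle B_k,V\rangle\qquad\text{for all }V\succeq0 .$$

We assume that $\sum_kB_k\succeq I/\kappa$. We also assume that the numbers of constraints and guards are at most $\kappa$, as are $d$, $\Lambda$, $1/\varepsilon$, $\operatorname{tr}A_i$ and $f_j(I)^{\pm1}$. In our applications this holds after $\kappa$ is replaced by a fixed power of itself. We take $\varepsilon$ below a small absolute constant and $\kappa$ above a large one.

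Let $s$ be the least odd integer with $s\ge\varepsilon^{-1}\log\kappa$, and set

$$L=\lceil\Lambda\varepsilon^{-1}\log\kappa\rceil,\qquad \tau=L^6,\qquad \eta=L^{-9},\qquad T=L^{10}.$$

We have not tried to reduce these powers. Note that $s\le 2L$ and $\kappa^{-1/s}\ge e^{-\varepsilon}$.

For $W\succ0$, define

$$F(W)=\Big(\sum_jf_j(W)^{-s}\Big)^{-1/s},\qquad C(W)=\sum_jf_j(W)^{-s-1}\nabla f_j(W).$$

The function $F$ is concave, increasing and homogeneous of degree one. It satisfies $F\le\min_jf_j$ and $\nabla F=F^{s+1}C$. Concavity and homogeneity give

$$F(W)^{s+1}\langle C(W),W^*\rangle\ge F(W^*)\ge e^{-\varepsilon}.\tag{3.4}$$

Each term of $C(W)$ is either $f_j^{-s-1}H_jH_j^T$ or $f_j^{-s}W^{-1}/d$. Hence $C(W)$ decreases in the semidefinite order as $W$ increases.

### 3.3 Learning Algorithm

For $P\succ0$ and nonzero $C\succeq0$, let $\lambda(P,C)$ be the largest eigenvalue of $P^{-1}C$, and put

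$$\psi(P,C)=\log\operatorname{tr}(P^{-1}C)^s,\qquad U(P,C)=\frac{(P^{-1}C)^sP^{-1}}{\operatorname{tr}(P^{-1}C)^s}\succeq0 .$$

The potential $\psi$ is decreasing in $P$ and increasing in $C$. The algorithm keeps a weight $w_k$ for each guard and builds its steps from the matrices $U$.

> **Algorithm 1.** Start with $W_0=I/\kappa$ and $w=0$. For $t=0,\dots,T-1$, as long as $F(W_t)<T$:
>
> 1. Put $p_i=e^{\eta\langle A_i,W_t\rangle}$, $Z_t=\sum_ip_i$, $\bar A_t=\sum_ip_iA_i$ and $C_t=C(W_t)$.
> 2. Set $w_k\leftarrow\max(w_k,\underline w_k(t))$ for all $k$.
> 3. Perform one or more *rounds*, and form a step $V_t\succeq0$ from them.
> 4. Unless $\langle\bar A_t,V_t\rangle\le(1+3\varepsilon)Z_t$ and $\max_i\langle A_i,V_t\rangle\le L^8$, set $V_t\leftarrow0$.
> 5. Put $W_{t+1}=W_t+V_t$.
>
> Return the last iterate divided by $T$.

Sections 4 and 5 specify line 3 and the floors $\underline w_k(t)$. In both cases the floors are nondecreasing in $t$, each is at least $\varepsilon Z_t/(2\kappa)$, and their sum is at most $\varepsilon Z_t$.

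A **round with threshold $\theta\ge\tau$** proceeds as follows. Let

$$P=\bar A_t+\sum_kw_kB_k,$$

and let $\tilde P$ satisfy $P\preceq\tilde P\preceq(1+\xi)P$. We use either $\xi=0$, or $\xi=L^{-12}$ with one round per step. Write $C_t=\Gamma\Gamma^T$. Draw a fresh matrix $\Omega$ with $q=O(\varepsilon^{-2}\log\kappa)$ columns and independent $N(0,1/q)$ entries, and put

$$Y=\sqrt c\,(\tilde P^{-1}C_t)^{(s-1)/2}\tilde P^{-1}\Gamma\Omega,$$

where the scalar $c$ is chosen so that $\langle P,YY^T\rangle=Z_t$. The *load* of guard $k$ is $h_k=\langle B_k,YY^T\rangle$. The round ends by doubling $w_k$ for every $k$ with $h_k>\theta$.

For fixed $M\succeq0$, the standard Gaussian tail bound gives $\operatorname{tr}(\Omega^TM\Omega)=(1\pm\varepsilon)\operatorname{tr}M$, except with probability exponentially small in $q\varepsilon^2$. There will be $\kappa^{O(1)}$ rounds. Write $U=U(\tilde P,C_t)$, and note that $1/(1+\xi)\le\langle P,U\rangle\le1$. With high probability, every round therefore satisfies

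$$c\,(\tilde P^{-1}C_t)^s\tilde P^{-1}=(1\pm2\varepsilon)Z_tU,\qquad \langle M,YY^T\rangle=(1\pm4\varepsilon)Z_t\langle M,U\rangle\tag{3.5}$$

for every nonnegative combination $M$ of the $A_i$, the $B_k$ and the $H_jH_j^T$. The first relation is equality up to a scalar factor. We assume (3.5) from now on.

During the algorithm $P$ only increases and $C_t$ only decreases, so $\psi(P,C_t)$ never increases. Let $P_t$ be the value of $P$ after line 2, and put $\psi_t=\psi(P_t,C_t)$. We define these in the same way for the final iterate. Call step $t$ **quiet** if $\psi_t-\psi_{t+1}\le L^{-3}$.

**Theorem 3.3.** *Algorithm 1 has the following properties.*

*(a) The rounds decrease $\psi$ by at most $L^4$ in total, and $\sum_kw_k\le2\varepsilon Z_t$ throughout. If a round decreases $\psi$ by $\delta$, then its weights before doubling satisfy*

$$\sum_{k:\,h_k>\theta}w_kh_k\le4Z_t(\delta+s\xi).\tag{3.6}$$

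*(b) In every round of a quiet step,*

$$Z_t\langle C_{t+1},U\rangle\ge(1-O(\varepsilon))\,Z_t\lambda(P,C_t)\ge(1-O(\varepsilon))\,\langle C_t,W^*\rangle .$$

*(c) The output is an $\varepsilon$-solution, provided that every quiet step passes the test in line 4 and satisfies*

$$\langle C_{t+1},V_t\rangle\ge(1-O(\varepsilon))\langle C_t,W^*\rangle.\tag{3.7}$$

Part (b) concerns the gradient *after* the step. This is why we need no bound on how much a step changes the $f_j$. The proof rests on one lemma.

**Lemma 3.4.** *Let $P\preceq\tilde P\preceq(1+\xi)P$ and $U=U(\tilde P,C)$.*

*(i) If $0\preceq E\preceq P$, then $\langle E,U\rangle\le2\big(\psi(P,C)-\psi(P+E,C)+s\xi\big)$.*

*(ii) If $0\preceq C'\preceq C$ and $C'\ne0$, then*

$$\langle C',U\rangle\ge d^{-1/s}\lambda(P,C)\,e^{-2(\psi(P,C)-\psi(P,C')+s\xi)} .$$

*Proof.* If $0\preceq N'\preceq N$ and $r\ge1$ is an integer, then

$$\operatorname{tr}(N'N^r)\ge\operatorname{tr}N'^{\,r+1}.\tag{3.8}$$

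Indeed, let $v$ be a unit eigenvector of $N'$ with eigenvalue $\mu$. Jensen's inequality gives $v^TN^rv\ge(v^TNv)^r\ge\mu^r$. Multiply by $\mu$ and sum over an orthonormal eigenbasis.

For (i), put $N=C^{1/2}\tilde P^{-1}C^{1/2}$ and $N'=C^{1/2}(\tilde P+E)^{-1}C^{1/2}$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, we have

$$(\tilde P+E)^{-1}\preceq\tilde P^{-1}-\tfrac12\tilde P^{-1}E\tilde P^{-1}.$$

Together with (3.8), this gives

$$\operatorname{tr}N'^{\,s}\le\operatorname{tr}(N'N^{s-1})\le\big(1-\tfrac12\langle E,U\rangle\big)\operatorname{tr}N^s .$$

Thus $\frac12\langle E,U\rangle\le\psi(\tilde P,C)-\psi(\tilde P+E,C)$. Finally, $\psi(\tilde P,C)\le\psi(P,C)$ and $\psi(\tilde P+E,C)\ge\psi(P+E,C)-s\xi$.

For (ii), put $N=\tilde P^{-1/2}C\tilde P^{-1/2}$ and $N'=\tilde P^{-1/2}C'\tilde P^{-1/2}$. By (3.8) and the power mean inequality,

$$\langle C',U\rangle=\frac{\operatorname{tr}(N'N^s)}{\operatorname{tr}N^s}\ge d^{-1/s}\,\frac{(\operatorname{tr}N'^{\,s})^{1+1/s}}{\operatorname{tr}N^s}.$$

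Now $\operatorname{tr}N^s\le e^{\psi(P,C)}$ and $\operatorname{tr}N'^{\,s}\ge e^{\psi(P,C')-s\xi}$. The claim follows because $e^{\psi(P,C)/s}\ge\lambda(P,C)$ and $1+1/s\le2$. ∎

*Proof of Theorem 3.3.* Line 4 ensures that $\eta\langle A_i,V_t\rangle\le\varepsilon$. Since $e^x\le1+x+x^2$ on $[0,1]$, it also ensures that $Z_{t+1}\le Z_t\big(1+(1+O(\varepsilon))\eta\big)$. As $Z_0\le\kappa e^\eta$ and $\eta T=L\ge\varepsilon^{-1}\log\kappa$, we obtain

$$\eta\max_i\langle A_i,W_t\rangle\le\log Z_t\le(1+O(\varepsilon))\eta T.\tag{3.9}$$

(a) Initially $\|C_0\|\le\kappa^{2s+4}$ and $P_0\succeq\varepsilon I/(2\kappa^2)$, so $\psi_0\le O(L^3)$. At all times $C_t\preceq\lambda(P,C_t)P$, and hence

$$\lambda(P,C_t)\ge\frac{\langle C_t,W^*\rangle}{\langle P,W^*\rangle}\ge\frac{\langle C_t,W^*\rangle}{Z_t+\sum_kw_k}.\tag{3.10}$$

Suppose that $F(W_t)<T$ and $\sum_kw_k\le Z_t$. Then (3.4), (3.9) and (3.10) give

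$$\psi(P,C_t)\ge s\log\frac{e^{-\varepsilon}T^{-s-1}}{2Z_t}\ge-O(L^3).$$

So $\psi$ has fallen by at most $L^4$ at any such moment.

Inequality (3.6) follows from (3.5) and Lemma 3.4(i), applied with $E=\sum_{h_k>\theta}w_kB_k$.

We prove $\sum_kw_k\le2\varepsilon Z_t$ by induction. Since the floors are nondecreasing, line 2 has added at most $\sum_k\underline w_k(t)\le\varepsilon Z_t$ in total. If the bound holds before a round, then $\sum_kw_k\le4\varepsilon Z_t\le Z_t$ after it, so the total fall of $\psi$ is still at most $L^4$. The terms $s\xi$ sum to at most $1$ over all rounds. By (3.6), all doublings so far have added at most $4Z_t(L^4+1)/\tau\le\varepsilon Z_t$. This completes the induction.

(b) Since $P_t\preceq P\preceq P_{t+1}$, we have

$$\psi(P,C_t)-\psi(P,C_{t+1})\le\psi_t-\psi_{t+1}\le L^{-3}.$$

The first inequality now follows from Lemma 3.4(ii). The second follows from (3.10) and (a).

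(c) By (3.9), the output satisfies $\langle A_i,W\rangle\le1+O(\varepsilon)$. If the last iterate has $F\ge T$, we are done. Otherwise all $T$ steps were made and $\psi_0-\psi_T\le L^4$. At most $L^7\le\varepsilon T$ steps are therefore not quiet. No step decreases $F$. In a quiet step, concavity, (3.7) and (3.4) give

$$F(W_{t+1})-F(W_t)\ge F(W_{t+1})^{s+1}\langle C_{t+1},V_t\rangle\ge F(W_t)^{s+1}\langle C_{t+1},V_t\rangle\ge1-O(\varepsilon).$$

Hence $\min_jf_j(W_T/T)\ge F(W_T)/T\ge1-O(\varepsilon)$. ∎

## 4 Learning with an Arbitrary Input Kernel

We now implement Algorithm 1 for general guards, and deduce Theorem 3.1.

**Theorem 4.1.** *Let the guards be given as $B_k=G_kG_k^T$, where $G_k$ has $\rho_k\ge1$ columns and $\rho=\sum_k\rho_k\le\kappa$. Suppose that evaluating the constraints and forming $\bar A_t$ and $C_t$ takes time $\mathcal T$. Then an $\varepsilon$-solution of (3.3) can be found, with high probability, in time $(\mathcal T+\rho^{\bar\omega+o(1)})L^{O(1)}$.*

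### 4.1 Random Thresholds

Take $\underline w_k(t)=\varepsilon Z_t\rho_k/\rho$ and $\xi=0$. Each step has $R=\lceil\sqrt\rho\,\rceil$ rounds. In each round the threshold is

$$\theta=\max(\tau,\theta'),\qquad \theta'\text{ uniform on }[0,\tau R],$$

drawn independently of everything else. A round is *kept* if all its loads are at most $\tau R$. The step $V_t$ is the average of $c\,(P^{-1}C_t)^sP^{-1}$ over the kept rounds.

The random threshold serves two purposes. A guard that is often overloaded is likely to be doubled, and large batches of doublings are rare. The next two lemmas make this precise.

**Lemma 4.2.** *With high probability every step passes the test in line 4, and every quiet step satisfies (3.7).*

*Proof.* A round that is not kept doubles a guard with $h_k>\tau R$ and $w_k\ge\varepsilon Z_t/\rho$. By (3.6), it decreases $\psi$ by at least $\varepsilon\tau R/(4\rho)\ge\varepsilon\tau/(4R)$. There are thus at most $4RL^4/(\varepsilon\tau)\le R/2$ such rounds.

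Fix a step and a guard $k$. Let $\chi_r$ indicate that round $r$ doubles $w_k$. Let $\pi_r$ be the probability of this event, given the past and the loads of round $r$. If $\tau<h_k\le\tau R$, then $\pi_r=h_k/(\tau R)$.

The conditional expectation of $e^{-\chi_r}$ is at most $e^{-\pi_r/2}$, so $\exp\sum_r(\pi_r/2-\chi_r)$ has expectation at most one. By Markov's inequality and a union bound, with high probability

$$\sum_r\pi_r\le2\sum_r\chi_r+O(\log\kappa)$$

for all steps and guards. During the step, $w_k$ stays between $\varepsilon Z_t/\rho$ and $2\varepsilon Z_t$, so $\sum_r\chi_r\le\log_2(2\rho)$. The loads of guard $k$ over the kept rounds therefore sum to at most

$$\tau R+\tau R\sum_r\pi_r=O(\tau R\log\kappa).$$

By (3.5), $\langle B_k,V_t\rangle=O(\tau\log\kappa)$. The guard property gives $\langle A_i,V_t\rangle=O(\Lambda\tau\log\kappa)\le L^8$.

In every round $\langle\bar A_t,U\rangle\le\langle P,U\rangle=1$, so $\langle\bar A_t,V_t\rangle\le(1+2\varepsilon)Z_t$. Finally, (3.7) follows by averaging Theorem 3.3(b) over the kept rounds. ∎

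Say that a round has *class* $i\ge0$ if $2^i\tau\le\theta<2^{i+1}\tau$. Its *size* is the sum of $\rho_k$ over the guards it doubles.

**Lemma 4.3.** *With high probability, each step has $O(2^i\log\kappa)$ rounds of class $i$, and its rounds of class at least $i$ have total size at most $\rho/2^i$.*

*Proof.* Each round has class $i$ with probability at most $2^{i+1}/R$, so the first claim is a Chernoff bound. By (3.6) and the choice of floors, a round that decreases $\psi$ by $\delta$ has size at most $4\rho\delta/(\varepsilon\theta)$. The total size is thus at most $4\rho L^4/(\varepsilon\tau2^i)\le\rho/2^i$. ∎

### 4.2 Implementing the Rounds

*Proof of Theorem 4.1.* Correctness follows from Lemma 4.2 and Theorem 3.3(c). It remains to implement one step. We omit factors $L^{O(1)}$, and note that $d\le\rho$ because $\sum_kB_k\succ0$.

*Reduction to one inverse.* Let $\mathbf N$ be the block lower bidiagonal matrix with $s+1$ diagonal blocks $P$ and subdiagonal blocks $-C_t$. Numbering blocks from zero, block $(i,0)$ of $\mathbf N^{-1}$ is $(P^{-1}C_t)^iP^{-1}$.

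Factor $P_t=\Gamma_0\Gamma_0^T$, and draw the Gaussian matrices $\Omega_1,\dots,\Omega_R$ for the step in advance. No decision before round $r$ depends on $\Omega_r$, so (3.5) is unaffected. Put

$$\mathbf Q=I_{s+1}\otimes[\,I_d,\ \Gamma_0,\ G_1,G_2,\dots,\ \Gamma\Omega_1,\dots,\Gamma\Omega_R\,],\qquad \mathbf M=\mathbf Q^T\mathbf N^{-1}\mathbf Q .$$

The matrix $\mathbf M$ has order $\rho L^{O(1)}$, and we compute it in time $\rho^{\omega+o(1)}$.

Block $((s-1)/2,0)$ of $\mathbf M$ contains $G_k^TY/\sqrt c$ and $\Gamma_0^TY/\sqrt c$, in the $q$ columns belonging to the current round. Since $P-P_t$ is a known combination of the guards, these columns determine $c$ and all the loads. Block $(s,0)$ contains $(P^{-1}C_t)^sP^{-1}$. It therefore suffices to read $q$ columns of $\mathbf M$ in each round, and to accumulate $c\mathbf M$ over the kept rounds.

*Updates.* Doubling weights adds $\mathbf Q_J\Delta\mathbf Q_J^T$ to $\mathbf N$, where $\Delta$ is positive diagonal and $J$ lists $s+1$ indices for each guard column affected. By the Woodbury formula, $\mathbf M$ becomes

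$$\mathbf M-\mathbf M_{:,J}\,\Sigma\,\mathbf M_{J,:},\qquad\Sigma=(\Delta^{-1}+\mathbf M_{J,J})^{-1}.\tag{4.1}$$

The inverse exists because $\mathbf N$ stays block triangular with positive definite diagonal blocks. Applying (4.1) for $\rho^x$ guard columns costs $\rho^{\omega(x)+o(1)}$.

Let $a=\min(\alpha,2/3)$ and $k_0=\lceil\rho^a\rceil$. We keep a buffer of fewer than $k_0$ guard columns whose updates have not yet been applied.

- After a round of class $i$ with $\rho/4^i\ge k_0$, we first apply the buffer. We then apply the round's update in pieces of $\lceil\rho/4^i\rceil$ columns. By Lemma 4.3, class $i$ produces $O(2^i\log\kappa)$ pieces.
- After any other round, we append its columns to the buffer, applying the buffer whenever it reaches $k_0$ columns. By Lemma 4.3, these rounds have total size at most $\sqrt{\rho k_0}$.

So for each of $O(\log\rho)$ sizes $k$ between $k_0$ and $\rho$, we apply (4.1) $O(\sqrt{\rho/k}\,\log\kappa)$ times. For $k=\rho^x$, the total cost has exponent $(1-x)/2+\omega(x)$. By convexity this is largest at $x=a$ or $x=1$, where it equals $5/2-a/2$ or $\omega$. Both are at most $\bar\omega$.

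*Queries.* In each round we compute $\Sigma$ for the buffer and read the required columns from (4.1). Over all rounds this costs

$$R\,(k_0^{\omega+o(1)}+\rho k_0)\le\rho^{1/2+2\omega/3+o(1)}+O(\rho^{13/6})\le\rho^{\bar\omega+o(1)}.$$

*Accumulation.* While the stored $\mathbf M$ is unchanged, we keep only the sums of $c$ and of $c\Sigma$ over the kept rounds, padding $\Sigma$ with zeros as the buffer grows. Before the stored matrix changes, and at the end of the step, we use (4.1) to add their contribution to the running total. This costs no more than applying the buffer. ∎

### 4.3 LogDet Metric Learning

*Proof of Theorem 3.1.* Let $W_f$ be the promised feasible point. Optimality of $W^*$ gives $\langle I-(W^*)^{-1},W_f-W^*\rangle\ge0$, that is,

$$\operatorname{tr}W^*+\langle (W^*)^{-1},W_f\rangle\le\operatorname{tr}W_f+d .$$

So the spectrum of $W^*$ lies in $[\kappa^{-O(1)},\kappa^{O(1)}]$. We try all pairs $(\beta,\gamma)$ of powers of $1+\varepsilon$ in this range. One of these $\widetilde O(1)$ pairs satisfies

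$$\operatorname{tr}W^*\le\beta\le(1+\varepsilon)\operatorname{tr}W^*,\qquad \gamma\le(\det W^*)^{1/d}\le(1+\varepsilon)\gamma .$$

For this pair, $W^*$ solves the following instance of (3.3). The matrices $A_i$ are $I/\beta$ and $(x_i-x_j)(x_i-x_j)^T/u_{ij}$ for $(i,j)\in\mathcal S$. The functions $f_j$ are $(\det W)^{1/d}/\gamma$ and $d_W(x_i,x_j)/\ell_{ij}$ for $(i,j)\in\mathcal D$.

To choose guards, give each edge of $\mathcal S$ the length $\sqrt{u_{ij}}$. In time $\widetilde O(n+m)$ one can find a subgraph with $O(n\log n)$ edges that preserves shortest-path distances within a factor $O(\log n)$ [BS07]. The guards are $I/\beta$ and the constraint matrices of this subgraph. For every $V\succeq0$, the function $\sqrt{d_V}$ obeys the triangle inequality. These guards therefore have quality $\Lambda=O(\log^2n)$, and $\rho=O(n\log n)$.

All pairwise distances can be read from $X^TWX$. Any weighted sum of the pairwise constraint matrices has the form $X\mathcal LX^T$, where $\mathcal L$ is a graph Laplacian. Hence $\mathcal T=O(m)+n^{\omega+o(1)}$, and Theorem 4.1 gives an $\varepsilon$-solution in time $\widetilde O(n^{\bar\omega+o(1)})$.

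Divide this solution by a fixed factor $1+O(\varepsilon)$. The result satisfies the similarity constraints exactly and the dissimilarity constraints within a factor $1-O(\varepsilon)$. It also satisfies

$$\operatorname{tr}W\le\operatorname{tr}W^*,\qquad\log\det W\ge\log\det W^*-O(\varepsilon)d .$$

We stop any run that exceeds the time bound. Among the outputs that meet these pairwise guarantees, we return the one of least divergence. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## 5 Learning from Distance Constraints Alone

If the guards are the diagonal entries of $W$, then an overloaded guard can be repaired by deleting one row of $Y$, and a single round per step suffices. We first prove this, and then show that (3.2) can always be brought into this form.

### 5.1 Diagonal Guards

**Theorem 5.1.** *In (3.3), suppose that $A_i=a_ia_i^T$ with $0<\|a_i\|_1^2\le\Lambda$, that every $f_j$ is linear with $f_j(I)$ known, and that the diagonal entries of $W^*$ are at most one. Let $\mathcal T$ bound the total number of nonzeros in the $a_i$, the dimensions of $H=[H_1,H_2,\dots]$, and the time to multiply a vector by $H$ or $H^T$. Then in time $\mathcal TL^{O(1)}$ one can find, with high probability, a matrix $\hat Y$ with $L^{O(1)}$ columns such that $(I/\kappa+\hat Y\hat Y^T)/T$ is an $\varepsilon$-solution.*

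*Proof.* For $V\succeq0$ we have $a^TVa\le\|a\|_1^2\max_kV_{kk}$. So the matrices $B_k=e_ke_k^T$ are guards of quality $\Lambda$. Use the floors

$$\underline w_k(t)=\frac\varepsilon2\Big(\frac{Z_t}d+\sum_ip_i\frac{|a_{ik}|}{\|a_i\|_1}\Big).$$

By Cauchy–Schwarz, $aa^T\preceq\|a\|_1\operatorname{Diag}(|a|)$. With $D=\operatorname{Diag}(w)$, it follows that

$$D\preceq P\preceq(1+2\Lambda/\varepsilon)D\preceq LD .$$

The matrix $N=I-D^{-1/2}PD^{-1/2}/L$ thus has spectrum in $[0,1-1/L]$. Define

$$\tilde P^{-1}=L^{-1}D^{-1/2}\Big(\sum_{i=0}^{r-1}N^i\Big)D^{-1/2}.$$

For a suitable $r=O(L\log L)$, this gives $P\preceq\tilde P\preceq(1+\xi)P$ with $\xi=L^{-12}$.

Each step has one round, with $\theta=\tau$. Write $Y=Y'+Y''$, where $Y''$ consists of the rows with $h_k>\tau$ and is zero elsewhere. Put $V_t=Y'Y'^T$. Its diagonal entries are at most $\tau$, so $\langle A_i,V_t\rangle\le\Lambda\tau\le L^8$.

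In a quiet step, (3.6) gives

$$\|P^{1/2}Y''\|_F^2\le L\sum_{h_k>\tau}w_kh_k\le8Z_t/L^2\le\varepsilon^2Z_t .$$

Since $\|P^{1/2}Y\|_F^2=Z_t$, we get $\langle\bar A_t,V_t\rangle\le(1+\varepsilon)^2Z_t$. The step therefore passes the test in line 4.

Let $\lambda=\lambda(P,C_t)$. Since $C_{t+1}\preceq\lambda P$, we have $\|C_{t+1}^{1/2}Y''\|_F^2\le\varepsilon^2\lambda Z_t$. The matrix $C_{t+1}$ is a nonnegative combination of the $H_jH_j^T$, so (3.5) and Theorem 3.3(b) give $\|C_{t+1}^{1/2}Y\|_F^2\ge(1-O(\varepsilon))\lambda Z_t$. By the triangle inequality,

$$\langle C_{t+1},V_t\rangle\ge(1-O(\varepsilon))\lambda Z_t\ge(1-O(\varepsilon))\langle C_t,W^*\rangle .$$

This is (3.7), so Theorem 3.3(c) applies.

For the running time, take $\Gamma$ to be $H$ with its blocks rescaled. Computing $Y$ and updating all constraint values then takes $L^{O(1)}$ matrix-vector products, each of cost $O(\mathcal T)$. The matrix $\hat Y$ is the concatenation of the accepted matrices $Y'$. ∎

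### 5.2 Changing Coordinates

Suppose that the graph $\mathcal S$ is connected, and let $\operatorname{dist}$ be its shortest-path metric for the lengths $\sqrt{u_{ij}}$. The similarity constraints say exactly that $x\mapsto v_x$ is 1-Lipschitz. The next lemma writes every such map with bounded coefficients in one sparse system. The construction follows [RGHZL22], and we include a proof because we need it for vector-valued maps.

**Lemma 5.2.** *In time $\widetilde O(|\mathcal S|)$ one can find, with high probability, vectors $g_1,\dots,g_n$, each with $\widetilde O(1)$ nonzeros, that have the following properties.*

*(i) $\|g_x-g_y\|_1\le O(\log^3\kappa)\operatorname{dist}(x,y)$ for all $x,y$.*

*(ii) For every 1-Lipschitz map $x\mapsto v_x$ into a Euclidean space, there are vectors $z_k$ of norm at most one such that $v_x-v_y=\sum_k(g_x(k)-g_y(k))z_k$ for all $x,y$.*

*Proof.* For a scale $\sigma$ we use the random partition of [MPX13]. Each vertex $o$ draws an exponential variable $\zeta_o$ of mean $2\sigma$, and each vertex $x$ joins the center $o$ that minimizes $\operatorname{dist}(x,o)-\zeta_o$. This takes one shortest-path computation. With high probability, every vertex is within distance $\max_o\zeta_o\le b\sigma$ of its center, where $b=O(\log\kappa)$.

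By memorylessness, the two smallest values at $x$ differ by more than $2\sigma$ with probability at least $1/e$. In that case the ball of radius $\sigma$ about $x$ lies in one cluster. Take $\nu=O(\log\kappa)$ independent partitions. With high probability, this happens for every $x$ in at least one of them.

For each cluster $Q$ of these partitions, put

$$\mu_Q(x)=\min\{1,\operatorname{dist}(x,Q^c)/\sigma\},\qquad \pi_Q(x)=\mu_Q(x)\Big/\sum_{Q'}\mu_{Q'}(x),$$

where the distance to the empty set is infinite. Each partition needs one more shortest-path computation, started from the edges that leave clusters and run inside the clusters. Each $\mu_Q$ is $(1/\sigma)$-Lipschitz. At every vertex, at most $\nu$ of them are nonzero and their sum is at least one. Hence

$$\sum_Q|\pi_Q(x)-\pi_Q(y)|\le4\nu\operatorname{dist}(x,y)/\sigma.\tag{5.1}$$

Use the scales $\sigma_j=2^j\sigma_0$ for $0\le j\le j_{\max}=O(\log\kappa)$. Choose them so that $b\sigma_0$ is less than the smallest distance and $b\sigma_{j_{\max}}$ is at least the diameter. At the bottom scale every vertex is its own center. At the top scale we use a single cluster containing all vertices.

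There is one coordinate for each pair $(Q,Q')$ of intersecting clusters at consecutive scales $j$ and $j+1$. Writing $o(Q)$ for the center of $Q$, put

$$g_x(Q,Q')=3b\sigma_j\,\pi_Q(x)\pi_{Q'}(x),\qquad z_{Q,Q'}=\frac{v_{o(Q)}-v_{o(Q')}}{3b\sigma_j}.$$

Each $g_x$ has at most $j_{\max}\nu^2$ nonzeros. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So by (5.1), each scale contributes at most $18b\nu\operatorname{dist}(x,y)$ to $\|g_x-g_y\|_1$. This proves (i).

The centers of $Q$ and $Q'$ are within distance $3b\sigma_j$, so $\|z_{Q,Q'}\|\le1$. Put $v^{(j)}_x=\sum_Q\pi_Q(x)v_{o(Q)}$, summing over the clusters of scale $j$. The coordinates of scales $(j,j+1)$ contribute $v_x^{(j)}-v_x^{(j+1)}$ to $\sum_kg_x(k)z_k$. The sum telescopes to $v_x$ minus a vector independent of $x$, which proves (ii). ∎

*Proof of Theorem 3.2.* The components of $\mathcal S$ can be embedded separately and then translated far apart, so assume that $\mathcal S$ is connected. Apply Lemma 5.2, and form the instance of (3.3) in dimension $d=\widetilde O(n)$ with

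$$a_{ij}=\frac{g_i-g_j}{\sqrt{u_{ij}}}\ \text{ on }\mathcal S,\qquad H_{ij}=\frac{g_i-g_j}{\sqrt{\ell_{ij}}}\ \text{ on }\mathcal D .$$

By (i) we may take $\Lambda=O(\log^6\kappa)$. Apply (ii) to a solution of (3.2). The Gram matrix $W^*$ of the resulting $z_k$ solves the instance, and its diagonal entries are at most one. Feasibility also gives $\|H_{ij}\|^2\ge1/d$, so the scale assumptions of Section 3.2 hold.

Theorem 5.1 now applies with $\mathcal T=\widetilde O(n+m)$. It gives an $\varepsilon$-solution $GG^T$, where $G=T^{-1/2}[\kappa^{-1/2}I,\hat Y]$. The vectors $G^Tg_i$ satisfy (3.2) within factors $1\pm O(\varepsilon)$.

Multiply $G$ on the right by a normalized Gaussian matrix with $O(\varepsilon^{-2}\log n)$ columns. This takes time $\widetilde O(n)$ and, with high probability, changes all squared distances by factors $1\pm\varepsilon$. Finally, rescale the vectors by $1-O(\varepsilon)$, and rescale $\varepsilon$ by a constant. ∎

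## 6 Special Cases

We record three consequences, followed by a reduction that explains the exponent in Theorem 3.1. Whenever we search over an objective value, we stop runs that exceed the time bound and check the outputs directly.

### 6.1 Minimum-Distortion Embedding

**Corollary 6.1.** *Given an $n$-point metric with aspect ratio at most $\kappa$, in time $\widetilde O(n^2)$ one can find, with high probability, a Euclidean embedding whose distortion is at most $1+\varepsilon$ times the least possible in any dimension. The embedding has dimension $O(\varepsilon^{-2}\log n)$.*

*Proof.* Normalize the smallest distance to one. Let both $\mathcal S$ and $\mathcal D$ consist of all pairs, with $\ell_{ij}=\operatorname{dist}(i,j)^2$ and $u_{ij}=\beta^2\ell_{ij}$. Then (3.2) is feasible exactly when distortion $\beta$ is achievable. A regular simplex achieves distortion at most $\kappa$. Apply Theorem 3.2 for each power $\beta$ of $1+\varepsilon$ in $[1,2\kappa]$, keep the best embedding, and rescale $\varepsilon$. ∎

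The input consists of $\binom n2$ numbers, so this running time is nearly linear.

### 6.2 Maximum Variance Unfolding

Maximum variance unfolding learns a kernel for nonlinear dimensionality reduction. In its inequality form, it maximizes $\sum_i\|v_i-\bar v\|^2$, where $\bar v$ is the mean, subject to upper bounds on the edge lengths of a connected graph [SBXD06].

In the coordinates of Lemma 5.2, the objective is $\langle HH^T,W\rangle$, where $H$ has columns $g_i-\bar g$. This matrix is sparse plus rank one, so it can be applied, and its Frobenius norm computed, in time $\widetilde O(n)$. The objective is a multiple of the sum of all squared distances, so the final projection preserves it. A search over its value therefore gives a $(1-\varepsilon)$-approximation in time $\widetilde O(n+m)$.

### 6.3 Covering SDPs

Consider maximizing $\langle C,W\rangle$ over $W\succeq0$ with $\langle A_i,W\rangle\le1$, where $C$ and the $A_i$ are positive semidefinite. This is the pure covering SDP of [JLLPT20]. Suppose that the $A_i$ are given by factors with $\rho$ columns in total, and that the scale assumptions of Section 3.2 hold.

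The $A_i$ are their own guards, with $\Lambda=1$. Theorem 4.1 and a search over the value give a $(1-\varepsilon)$-optimal $W$ in time $\widetilde O(\rho^{\bar\omega+o(1)})$, with only polylogarithmic dependence on the width.

### 6.4 Linear Systems

Let $Ay=b$ be a nonsingular $d\times d$ system, let $A_{i,:}$ be the rows of $A$, and let $\delta>0$. In $\mathbb R^{d+1}$, take the points $0$, $e=e_{d+1}$ and $a_i=(A_{i,:},-b_i)^T/\delta$. Declare the pairs $(0,a_i)$ similar and the pair $(0,e)$ dissimilar, with all thresholds equal to one.

For $z=(A^{-1}b,1)$, the matrix $zz^T+I/\max_i\|a_i\|^2$ is feasible. So Theorem 3.1 applies with $\kappa$ polynomial in $d$, $\delta^{\pm1}$, $\|b\|$, $\|A\|$ and $\|A^{-1}\|$.

Let $W$ be its output for $\varepsilon=1/2$, and write $We/(e^TWe)=(y,1)$. By Cauchy–Schwarz,

$$|A_{i,:}\,y-b_i|\le\delta\sqrt{a_i^TWa_i\,/\,e^TWe}\le\sqrt2\,\delta .$$

Thus a bound of the form in Theorem 3.1 with a smaller exponent, even for $\varepsilon=1/2$, would solve dense linear systems to high accuracy with that exponent.

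## 7 Conclusions

We have shown that, at any fixed relative tolerance, LogDet metric and kernel learning can be done in the current matrix multiplication time. The underlying distance geometry problem can be solved in nearly linear time. Both results use one monotone potential, which accounts for the overshooting of dissimilarity constraints and for the reweighting of similarity constraints.

The results are asymptotic. They are stated in exact arithmetic, and the powers of $\log\kappa$ and $1/\varepsilon$ are large, so a practical version will need a sharper analysis. We also treat only feasible constraints, and not the formulation with slack variables. Two further questions are whether the same running times are possible with polylogarithmic dependence on $1/\varepsilon$, and whether $n\gg d$ explicit feature vectors can be handled in time close to $nd+m+d^\omega$.
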